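# Fisher consistency of functional fourth-order blind identification: a proof from one scalar identity

Claude

*Autonomous unpublished manuscript*

**Summary.**

Li, Van Bever, Oja, Sabolová and Critchley showed that fourth-order blind identification recovers the independent components of a random function when finitely many components are mixed and their kurtoses are distinct. We give a short proof of this theorem under the same assumptions. Testing the eigenvalue equation against one source shows that a demixed variable can be correlated with that source only if its eigenvalue matches the source's kurtosis, up to a common shift. The proof needs no equivariance property, no entrywise evaluation of the fourth-moment operator and no uniqueness theorem for spectral decompositions. Affine invariance and the behaviour under tied kurtoses follow from the same identity.

*Keywords:* Affine invariance, Fisher consistency, FOBI operator, Functional data, Independent component analysis, Kurtosis

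## 1. Introduction

Independent component analysis (ICA) seeks to recover independent signals from linear mixtures of them. In its classical form, one observes a centred random vector

$$X=\Psi Z, \tag{1}$$

where $\Psi$ is an unknown invertible matrix and the entries of $Z$ are independent. One of the earliest solutions is fourth-order blind identification (FOBI; Cardoso, 1989). It standardises $X$ to a vector $\tilde X$ with identity covariance, and then expresses $\tilde X$ in an eigenbasis of $E(\|\tilde X\|^2\tilde X\tilde X^{\mathsf T})$.

Li et al. (2015) carried both the model and the method over to random elements of a Hilbert space. Their main result, Theorem 5.3, is that the functional procedure is Fisher consistent. This paper gives a simpler proof of that theorem.

The shortest earlier argument known to us is the one for model (1). It goes back to Cardoso (1989) and is presented compactly by Virta et al. (2017, Section 4.1). It has four steps:

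(i) the standardised observation is an orthogonal transform of the standardised sources;

(ii) the FOBI matrix is equivariant under orthogonal transformations;

(iii) the FOBI matrix of the sources is diagonal, as one finds by sorting mixed fourth moments according to which indices coincide;

(iv) a spectral decomposition with distinct eigenvalues is unique up to order and signs.

For random functions one must also account for the infinitely many unstandardised coordinates, which enter the weight $\|\tilde X\|^2$. Li et al. (2015) establish operator versions of the four steps in their Lemma 5.4, Theorem 4.4, Lemma 5.5 and Lemma 5.6, and connect them through four classes of operators. Virta et al. (2020) follow the same outline for vector-valued functions, after projecting onto a finite-dimensional space. Miettinen et al. (2015) evaluate the whole array of fourth moments of the sources. The two-scatter theory of Oja, Sirkiä and Eriksson (2006) and Tyler et al. (2009) turns equivariance and diagonality into hypotheses, which must then be verified for FOBI.

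Our approach works with real random variables and never computes the FOBI operator. From step (i) we keep the fact that the demixed variables and the standardised sources are two orthonormal bases of one space. Steps (ii)–(iv) and the treatment of the unstandardised coordinates are replaced by a single expectation with four terms, two of which vanish. The saving comes from isolating one source and treating everything else, the infinite tail included, as an independent remainder.

The ingredients have familiar origins. The relation between eigenvalues and kurtoses is due to Cardoso (1989) and, for functions, to Li et al. (2015). Splitting off one source is standard in the analysis of one-unit FastICA (Hyvärinen and Oja, 1997), and the cancellation it produces also underlies the block diagonality in Virta et al. (2020). Evaluating a bilinear form in two ways is the textbook device for proving that eigenvectors are orthogonal. Mondon et al. (2025) formulate the finite-dimensional two-scatter problem in terms of such forms. Our contribution is to combine these ideas into a direct proof, which invokes none of the results just cited.

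Section 2 recalls the model and the procedure. Section 3 states the theorem and the identity behind it, and Section 4 deduces affine invariance. Section 5 contains some closing comments. The proofs are given in full in the Appendix.

## 2. The functional model and the FOBI procedure

The definitions in this section are those of Li et al. (2015). Let $\mathscr H$ be a real separable Hilbert space, and write $f\otimes g$ for the operator $h\mapsto\langle g,h\rangle f$. Let $X$ be a random element of $\mathscr H$ with $EX=0$ and $E\|X\|^4<\infty$, and put $\Sigma_X=E(X\otimes X)$. Fix an orthonormal basis (ONB) $\{f_i:i\ge1\}$ with $\Sigma_Xf_i=\lambda_if_i$. The *scores* $\langle X,f_i\rangle$ are then uncorrelated, with variances $\lambda_i$.

For a fixed integer $k$, let $\mathscr T$ be the span of $f_1,\dots,f_k$, let $P$ be the orthogonal projection onto $\mathscr T$, and let $Q=I-P$. Denote by $\mathscr B(\mathscr H|\mathscr T)$ the set of operators $PA_0P+Q$, where $A_0$ is a linear operator on $\mathscr T$.

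**Definition 2.1** *For $\Gamma\in\mathscr B(\mathscr H|\mathscr T)$, the notation $X\sim\mathrm{FICM}_k(\Gamma)$ means that the sources $Z_i=\langle\Gamma X,f_i\rangle$, $i\ge1$, are independent.*

For $i\le k$, the standardised sources and their kurtoses are

$$S_i=Z_i/(EZ_i^2)^{1/2},\qquad \kappa_i=ES_i^4 .$$

Any assumption on these kurtoses presupposes that $Z_1,\dots,Z_k$ have positive variances. As the Appendix shows, $\lambda_1,\dots,\lambda_k$ are then positive too.

The procedure first standardises the first $k$ scores:

$$\tilde X=\Sigma_X^{-1/2(k)}X=\sum_{i=1}^k\lambda_i^{-1/2}\langle X,f_i\rangle f_i+QX .$$

It then forms the FOBI operator $\mathrm{fobi}(\tilde X)=E[(\tilde X\otimes\tilde X)^2]$, that is, the operator satisfying

$$\langle g,\mathrm{fobi}(\tilde X)h\rangle=E\big(\|\tilde X\|^2\langle\tilde X,g\rangle\langle\tilde X,h\rangle\big),\qquad g,h\in\mathscr H. \tag{2}$$

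Finally, it takes any spectral decomposition

$$P\,\mathrm{fobi}(\tilde X)P=\sum_{j=1}^k\tau_j(h_j\otimes h_j), \tag{3}$$

where $\{h_1,\dots,h_k\}$ is an ONB of $\mathscr T$, and returns

$$\mathrm{fobit}(X)=V^*\tilde X,\qquad V=\sum_{j=1}^k(h_j\otimes f_j)+Q .$$

We call $Y_j=\langle\tilde X,h_j\rangle$, $j\le k$, the *demixed variables*.

## 3. Fisher consistency

The following is Theorem 5.3 of Li et al. (2015), with the output of the procedure made explicit.

**Theorem 3.1** *Let $X\sim\mathrm{FICM}_k(\Gamma)$ with $E\|X\|^4<\infty$, and suppose that $\kappa_1,\dots,\kappa_k$ are distinct. Then the variables $\langle V^*\tilde X,f_j\rangle$, $j\ge1$, are independent. More precisely, they are almost surely equal to*

$$\varepsilon_1S_{\pi(1)},\ \dots,\ \varepsilon_kS_{\pi(k)},\ Z_{k+1},\ Z_{k+2},\ \dots \tag{4}$$

*for some non-random signs $\varepsilon_j=\pm1$ and permutation $\pi$ of $\{1,\dots,k\}$.*

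The theorem rests on one lemma. Let $\mathscr L$ be the linear span of the scores $\langle X,f_1\rangle,\dots,\langle X,f_k\rangle$, equipped with the inner product $(\xi,\eta)\mapsto E(\xi\eta)$. Variables that agree almost surely are identified.

**Lemma 3.2** *Under the assumptions of Theorem 3.1, but with ties among the kurtoses allowed,*

*(a) $\{S_1,\dots,S_k\}$ and $\{Y_1,\dots,Y_k\}$ are ONBs of $\mathscr L$;*

*(b) with $c=E\|\tilde X\|^2-1$,*

$$(\tau_j-\kappa_i-c)\,E(S_iY_j)=0,\qquad i,j\le k. \tag{5}$$

Identity (5) says that $Y_j$ involves only sources whose kurtosis equals $\tau_j-c$. When the kurtoses are distinct there is only one such source, which gives the theorem.

The lemma also covers ties, which Li et al. (2015) discuss in a remark. For each real $t$, it places the span of $\{Y_j:\tau_j=t\}$ inside the span of $\{S_i:\kappa_i+c=t\}$. On both sides the dimensions sum over $t$ to $k$, so every inclusion is an equality. Hence the demixed variables, grouped by eigenvalue, form independent random vectors, and each group spans the same space as the sources with the corresponding kurtosis.

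## 4. Affine invariance

Let $A\in\mathscr B(\mathscr H|\mathscr T)$ be injective. As in the proof of Theorem 6.1 of Li et al. (2015), the procedure is applied to $AX$ with $\mathscr T$ and $\{f_i\}$ held fixed. Thus $AX$ is standardised by $PC^{-1/2}P+Q$, where $C$ is the restriction of $P\Sigma_{AX}P$ to $\mathscr T$. Their invariance theorem then takes the following form, in which the choice of order and signs is spelled out.

**Corollary 4.1** *Under the assumptions of Theorem 3.1, list the eigenvalues in (3) in decreasing order, both for $X$ and for $AX$. Then $\mathrm{fobit}(AX)$ and $\mathrm{fobit}(X)$ agree almost surely up to the signs of their first $k$ coordinates. They are equal for a suitable choice of signs of the eigenfunctions.*

## 5. Concluding remarks

Fisher consistency, the case of tied kurtoses and affine invariance all follow from identity (5). Its proof is the same in finite and infinite dimension, because the unstandardised coordinates appear only through the real variable $\|QX\|^2$. Taking $\mathscr H=\mathscr T=\mathbb R^k$ gives the classical theorem for model (1), with the familiar eigenvalues $\kappa_i+k-1$.

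Independence among $Z_{k+1},Z_{k+2},\dots$ plays no part in (5). The procedure therefore still recovers $S_1,\dots,S_k$, up to order and signs, if the kurtoses are distinct and only the $k+1$ random elements $S_1,\dots,S_k,QX$ are independent.

## A. Appendix

**Proof of Lemma 3.2:** *(a)* By the form of $\Gamma$, the sources $Z_1,\dots,Z_k$ belong to $\mathscr L$, while $Z_i=\langle X,f_i\rangle$ for $i>k$. Being centred, independent and of unit variance, $S_1,\dots,S_k$ are orthonormal. Since $\mathscr L$ is spanned by $k$ scores, the $S_i$ form an ONB of it and none of these scores vanishes, so $\lambda_1,\dots,\lambda_k>0$.

The variables $\langle\tilde X,f_i\rangle=\lambda_i^{-1/2}\langle X,f_i\rangle$, $i\le k$, are orthonormal as well. Hence

$$g\mapsto\langle\tilde X,g\rangle\ \text{ is an isometry from }\mathscr T\text{ onto }\mathscr L. \tag{6}$$

In particular, $\{Y_1,\dots,Y_k\}$ is an ONB of $\mathscr L$.

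*(b)* Two ONBs of $\mathscr L$ are related by an orthogonal matrix, so they have the same sum of squares. As $Q\tilde X=QX$, it follows that

$$\|\tilde X\|^2=\sum_{\ell=1}^kY_\ell^2+\|QX\|^2=\sum_{\ell=1}^kS_\ell^2+\sum_{\ell>k}Z_\ell^2 .$$

Fix $i,j\le k$, put $a=E(S_iY_j)$, and split off the $i$th source by writing

$$Y_j=aS_i+W,\qquad \|\tilde X\|^2=S_i^2+R .$$

By (a) and the expression for $\|\tilde X\|^2$, both $W$ and $R$ are functions of the sources other than $Z_i$. So the pair $(W,R)$ is independent of $S_i$. Moreover, $EW=0$ and $ER=c$. The expectations below are finite, since $S_i$ and $W$ have fourth moments and $R$ has a second moment.

By (6), there is $g\in\mathscr T$ with $\langle\tilde X,g\rangle=S_i$, and it satisfies $\langle g,h_j\rangle=a$. Using (3), then (2), then independence, we obtain

$$\begin{aligned}
\tau_j\,a=\langle g,\mathrm{fobi}(\tilde X)h_j\rangle
&=E\big[(S_i^2+R)\,S_i\,(aS_i+W)\big]\\
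&=a\,E(S_i^4)+a\,E(S_i^2)E(R)+E(S_i^3)E(W)+E(S_i)E(RW)\\
&=(\kappa_i+c)\,a .
\end{aligned}$$

This is (5). $\square$

**Proof of Theorem 3.1:** By Lemma 3.2(a), $Y_j=\sum_{i\le k}E(S_iY_j)S_i$. Because the $\kappa_i$ are distinct, (5) leaves at most one non-zero term in this sum. Because the $Y_j$ are orthonormal, it follows that $Y_j=\pm S_{\pi(j)}$ for a permutation $\pi$.

Now $\langle V^*\tilde X,f_j\rangle=\langle\tilde X,Vf_j\rangle$, which equals $Y_j$ for $j\le k$ and $Z_j$ for $j>k$. This gives (4), whose members are constant multiples of different sources and hence independent. $\square$

**Proof of Corollary 4.1:** Write $A=PA_0P+Q$. Then $A_0$ is invertible, and so is $C=A_0(\Sigma_X|_{\mathscr T})A_0^*$. The standardised version of $AX$ is

$$\tilde X'=C^{-1/2}A_0PX+QX .$$

It has a finite fourth moment and satisfies $Q\tilde X'=QX$. It also satisfies (6), because its first $k$ coordinates lie in $\mathscr L$ and have identity covariance.

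These are the only properties of $\tilde X$ used in the two proofs above. Hence (4) and (5) hold for the procedure applied to $AX$, with the same sources. For either input, (5) gives $\tau_j=\kappa_{\pi(j)}+c$, so $\pi$ is the unique permutation that lists the kurtoses in decreasing order. The two outputs therefore differ only in the signs $\varepsilon_j$, and replacing $h_j$ by $-h_j$ reverses $\varepsilon_j$. $\square$
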